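\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{An elementary proof of the mis-clustering bound for\\ covariate-assisted spectral clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networks are often observed together with measurements on their nodes. Covariate-assisted spectral clustering uses both to estimate communities, and Binkiewicz, Vogelstein and Rohe bounded its mis-clustering rate under the node-contextualized stochastic blockmodel. We give a short proof of their bound that invokes neither a matrix concentration theorem nor an eigenvector perturbation theorem. One count of set partitions controls the noise in the edges, the degrees and the covariates. One projection of the eigenvalue equation locates both the population and the sample eigenvectors. The proof also corrects the statement, whose denominator should be an eigengap and not an eigenvalue. The corrected bound needs one assumption fewer and no upper limit on the number of covariates. It implies the original bound, with the original constant, unless the number of covariates far exceeds both the number of nodes and the square of the smallest block size. An example shows that the original bound can then be false.
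\end{abstract}

\noindent\textit{Some key words:} Eigengap; Laplacian; Moment method; Node attribute; Stochastic blockmodel.

\section{INTRODUCTION}\label{intro}

In studies of social and biological systems, a record of which units interact usually comes with a description of each unit. Either kind of data may carry information about communities. The covariate-assisted spectral clustering of \citet{binkiewicz2017} combines them by adding a multiple of the Gram matrix of the covariates to the squared regularized Laplacian, and then clustering the rows of the leading eigenvectors. The main result of that paper, its Theorem 3, is a finite-sample bound on the proportion of mis-clustered nodes.

Bounds of this kind are usually proved along the lines of \citet{rohe2011}, \citet{qin2013} and \citet{lei2015}; see \citet{chen2021} for a survey. The input matrix is shown to concentrate, the theorem of \citet{davis1970} transfers this to its eigenvectors, and the errors of $k$-means are counted. With covariates, \citet{binkiewicz2017} first diagonalize the population matrix. They then apply the matrix Bernstein inequality \citep{tropp2012}, which rests on Lieb's concavity theorem, after computing a matrix of fourth moments entry by entry. They import further estimates from \citet{qin2013}, and pass through a low-rank approximation lemma of \citet{mcsherry2001} on the way to the Davis--Kahan theorem.

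Later work on graphs with covariates has obtained guarantees for other estimators, including semidefinite programs \citep{yan2021} and spectral methods that recover every label \citep{abbe2022,hu2024}. For graphs without covariates, another line of research bounds the distance from the eigenvectors to the span of the cluster indicators by conductances or Rayleigh quotients \citep{peng2015,tyler2025,li2026}. We know of no later proof of the bound of \citet{binkiewicz2017} itself.

This paper gives a proof whose tools are Markov's inequality, Weyl's inequality and the singular value decomposition. It makes three simplifications. First, the variance parameter in the bound already dominates the expected squared Frobenius norm of the covariate noise, so no matrix variance has to be computed. Second, when the terms of a trace moment are grouped only by which factors repeat, the resulting bounds can be summed in closed form. This gives one tail bound for the edges, the degrees and the covariates. Third, projecting the eigenvalue equation away from the block indicators replaces the population eigendecomposition, the low-rank approximation and the Davis--Kahan theorem together.

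The ingredients have precedents. The projection is the one-vector case of the usual proof of the Davis--Kahan theorem, and exchanging a sample gap for a population gap at the cost of a factor two is as in \citet{yu2015}. The trace method is classical \citep{furedi1981}, and \citet{bandeira2016} sum variances along walks in a finer way to obtain sharper inequalities. The conclusion of our tail bound is a special case of the matrix Bernstein inequality, and its second case is also covered by Hilbert space inequalities \citep{pinelis1994}; what we supply is a short direct proof. The treatment of the random degrees follows \citet{oliveira2009}, and the final count of errors follows \citet{rohe2011}.

The original statement needs a correction. Its proof treats the population matrix as having rank equal to the number of blocks, whereas the covariate variances add a diagonal term. Theorem \ref{mcRate} accounts for this term. Corollary \ref{original} deduces the original statement under an upper limit on the number of covariates, and \S\ref{counterSection} shows that this limit cannot in general be raised by more than a constant factor.

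\section{METHODOLOGY}

\subsection{Notation}

We keep the notation of \citet{binkiewicz2017} where possible. The data are a symmetric adjacency matrix $A\in\{0,1\}^{N\times N}$ and a covariate matrix $X\in[-J,J]^{N\times R}$. The diagonal matrix $D$ holds the row sums of $A$, and
\[
D_\tau=D+\tau I,\qquad L_\tau=D_\tau^{-1/2}AD_\tau^{-1/2}.
\]
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\lambda_j(\cdot)$ for the $j$th largest eigenvalue. Weyl's inequality states that adding a symmetric matrix $\Delta$ to a symmetric matrix changes $\lambda_j$ by an amount between the smallest and largest eigenvalues of $\Delta$.

\subsection{Spectral clustering with node covariates}

The columns of $U\in\mathbb{R}^{N\times K}$ are orthonormal eigenvectors for the $K$ largest eigenvalues of
\[
\tilde L=L_\tau^2+\alpha XX^T .
\]
The $k$-means step finds a matrix $C$ minimizing $\|U-C\|_F$ among $N\times K$ matrices with at most $K$ distinct rows. Its $i$th row $C_i$ is the centroid assigned to node $i$. As in the original theory, $\tau\ge0$ and $\alpha>0$ are treated as nonrandom, and the rows of $U$ are not normalized.

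\section{THEORY}

\subsection{Node-contextualized stochastic blockmodel}

\begin{definition}\label{SBM}
(Node-contextualized stochastic blockmodel) Fix the membership matrix $Z\in\{0,1\}^{N\times K}$ of a partition of the nodes into $K$ nonempty blocks. The entries of $A$ on and above the diagonal are independent, and $\mathcal A=E(A)=ZBZ^T$ for a symmetric $B\in[0,1]^{K\times K}$ of full rank. The entries of $X$ are independent, and $E(X)=ZM$ for a $K\times R$ matrix $M$. Each node $i$ of block $h$ has total covariate variance $\sum_k\var(X_{ik})=c_h$.
\end{definition}

The last requirement enters \citet{binkiewicz2017} through the definition of these totals in their Lemma 1. Put
\[
c=\max_h c_h,\qquad \bar c=K^{-1}\sum_h c_h,\qquad \varkappa=\max_h|c_h-\bar c|,
\]
and let $\Sigma$ be the $N\times N$ diagonal matrix with entry $c_h$ at the nodes of block $h$. Form $\mathcal D$, $\mathcal D_\tau$ and $\mathcal L_\tau$ from $\mathcal A$ as $D$, $D_\tau$ and $L_\tau$ are formed from $A$. The population version of $\tilde L$ is
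\begin{equation}\label{population}
\tilde{\mathcal L}=\mathcal L_\tau^2+\alpha E(XX^T)=H+\alpha\Sigma,\qquad H=\mathcal L_\tau^2+\alpha ZMM^TZ^T .
\end{equation}
Let $\mathcal U$ hold orthonormal eigenvectors for its $K$ largest eigenvalues.

\subsection{Consistency of covariate-assisted spectral clustering}\label{mcBoundSection}

The bound follows from two results. Lemma \ref{blockLemma} shows that a matrix near $\tilde{\mathcal L}$ has leading eigenvectors that are nearly constant on blocks, and Theorem \ref{concentration} shows that $\tilde L$ is such a matrix. Assumptions (i)--(iv) below are those of \citet{binkiewicz2017}, with the same numbering. All proofs are given in the Supplementary Material.

Let $Q=I-Z(Z^TZ)^{-1}Z^T$ be the orthogonal projection that subtracts block means from a vector.

\begin{lemma}\label{blockLemma}
(Eigenvectors and block membership) Let $u$ be a unit eigenvector for one of the $K$ largest eigenvalues of a symmetric matrix $G$. Whether $\lambda_K$ denotes $\lambda_K(G)$ or $\lambda_K(\tilde{\mathcal L})$,
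\begin{equation}\label{key}
(\lambda_K-\alpha c)\,\|Qu\|\le 2\|G-\tilde{\mathcal L}\| .
\end{equation}
If (i) $\lambda_K(H)>2\alpha\varkappa$, then $\lambda_K(\tilde{\mathcal L})>\alpha c$ and $\mathcal U=Z(Z^TZ)^{-1/2}V$ for an orthogonal matrix $V$.
\end{lemma}

The original paper writes $H=Z\tilde BZ^T$ and states (i) with $\lambda_K(\tilde BZ^TZ)$, which equals $\lambda_K(H)$. Under (i), the matrix $\mathcal U$ has one distinct row for each block, so its $i$th row $\mathcal C_i$ is the population centroid of node $i$.

\begin{theorem}\label{concentration}
(Concentration inequality) For $0<\epsilon<1$, put $\ell=\log(8N/\epsilon)$, $d=\min_i\mathcal D_{ii}$, $S=3\alpha NJ^2$ and
\[
\varpi=8\alpha^2\sum_{k=1}^R\sum_{i=1}^N\Big\{E(X_{ik}^2)\sum_{j=1}^N\var(X_{jk})+E(X_{ik}^4)\Big\},\qquad
\delta=12(d+\tau)^{-1/2}+\varpi^{1/2}.
\]
If (ii) $d+\tau>3\ell$ and (iii) $\varpi/S^2>3\ell$, then $\|\tilde L-\tilde{\mathcal L}\|\le\delta\ell^{1/2}$ with probability at least $1-\epsilon$.
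\end{theorem}

This is Theorem 1 of \citet{binkiewicz2017}, improved by a factor $3^{1/2}$. We measure the clustering error as they do.

\begin{definition}
(Mis-clustered nodes) Choose an orthogonal matrix $\mathcal O$ minimizing $\|U\mathcal O^T-\mathcal U\|_F$. The set $\mathcal M$ consists of the nodes $i$ for which $\|C_i\mathcal O^T-\mathcal C_i\|>\|C_i\mathcal O^T-\mathcal C_j\|$ for some $j$.
\end{definition}

The original paper defines $\lambda_K$ as $\lambda_K(\tilde L)$ in its theorems and evaluates it at the population matrix in its corollaries. From here on, $\lambda_K$ may denote either $\lambda_K(\tilde L)$ or $\lambda_K(\tilde{\mathcal L})$, and every statement holds for both.

\begin{theorem}\label{mcRate}
(Mis-clustering rate bound) Let $P$ be the largest block size, and assume (i)--(iii). With probability at least $1-\epsilon$,
\begin{equation}\label{mainBound}
\frac{|\mathcal M|}{N}\le\frac{48KP\delta^2\log(8N/\epsilon)}{N(\lambda_K-\alpha c)^2}
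\end{equation}
whenever $\lambda_K>\alpha c$. This last condition is automatic for $\lambda_K=\lambda_K(\tilde{\mathcal L})$.
\end{theorem}

On the range of $Q$, the matrix $\tilde{\mathcal L}$ acts as $\alpha\Sigma$. Hence, if every block has at least two nodes, $\lambda_K(\tilde{\mathcal L})-\alpha c$ is exactly the eigengap $\lambda_K(\tilde{\mathcal L})-\lambda_{K+1}(\tilde{\mathcal L})$. When $\varkappa=0$ it equals $\lambda_K(H)$, which is the quantity that \citet{binkiewicz2017} substitute for $\lambda_K$ in deriving their corollaries. Their theorem in its printed form, with their constant $c_0=3\times2^6$, is recovered next.

\begin{corollary}\label{original}
(Original form of the bound) Let $n_0$ be the smallest block size. Assume (i)--(iii) and
\begin{equation}\label{range}
R\le\max(9N,\,24n_0^2)\log(8N/\epsilon).
\end{equation}
With probability at least $1-\epsilon$, whenever (iv) $\delta(3\ell)^{1/2}\le\lambda_K/2$ holds,
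\begin{equation}\label{oldBound}
\frac{|\mathcal M|}{N}\le\frac{192KP\delta^2\log(8N/\epsilon)}{N\lambda_K^2}.
\end{equation}
The same is true without \eqref{range} if (iv) is replaced by $\alpha c\le\lambda_K/2$.
\end{corollary}

For a fixed number of blocks of comparable size, \eqref{range} allows of order $N^2\log N$ covariates. This includes the polylogarithmic numbers of covariates studied in the original paper, and also the order $N\log N$ at which it obtains perfect clustering.

\subsection{The correction is necessary}\label{counterSection}

Covariates that are pure noise increase $\lambda_K$ in proportion to $R$, but increase $\delta$ only in proportion to $R^{1/2}$. Without a limit on $R$, inequality \eqref{oldBound} would therefore promise perfect clustering from noise alone.

\begin{proposition}\label{counter}
(Failure with many noise covariates) Let $N\ge32$ be a multiple of $16$, let $\epsilon=1/10$, and let $R\ge10^6N^2\ell$. There is a node-contextualized stochastic blockmodel with $K=2$ and $n_0=N/16$ for which (i)--(iii) hold with $\alpha=1$ and, with probability greater than $1/5$, assumption (iv) holds but \eqref{oldBound} fails.
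\end{proposition}

Thus the order $n_0^2\log(8N/\epsilon)$ in \eqref{range} cannot be improved in general. The proposition plays no part in the proof of the bound.

\section{DISCUSSION}

The quantity that drives the proof is $\|QU\|_F^2$, the $k$-means cost of the true partition. It bounds the cost of the computed partition, it controls the distance from $U$ to $\mathcal U$, and it can be estimated directly from the eigenvalue equation. Working with it also makes the contribution of the covariate variances visible, since $\alpha\Sigma$ is the only part of the population matrix that survives the projection.

The moment calculation is short because it ignores the geometry of the walks it counts. The price is a factor $\ell^{1/2}$, which the target bound already contains. Removing that factor would call for a finer analysis, such as that of \citet{bandeira2016}. Like the original result, ours does not cover row normalization or tuning parameters chosen from the data.

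\section*{SUPPLEMENTARY MATERIAL}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{Proof of Lemma \ref{blockLemma}}

Expected degrees are constant on blocks, and therefore so are the columns of $H$. This gives $QH=0$. The diagonal of $\Sigma$ is also constant on blocks, so $Q\Sigma=\Sigma Q$. If $Gu=\lambda u$, then by \eqref{population},
\[
\lambda Qu=\alpha\Sigma Qu+Q(G-\tilde{\mathcal L})u .
\]
Taking norms gives $(\lambda-\alpha c)\|Qu\|\le\|G-\tilde{\mathcal L}\|$. By Weyl's inequality, $\lambda_K\le\lambda+\|G-\tilde{\mathcal L}\|$ for either meaning of $\lambda_K$. Since $\|Qu\|\le1$, inequality \eqref{key} follows.

Under (i), Weyl's inequality gives
\[
\lambda_K(\tilde{\mathcal L})\ge\lambda_K(H)+\alpha(\bar c-\varkappa)>\alpha(\bar c+\varkappa)\ge\alpha c .
\]
Now \eqref{key} with $G=\tilde{\mathcal L}$ shows that $Q\mathcal U=0$. The columns of $\mathcal U$ and those of $Z(Z^TZ)^{-1/2}$ are thus orthonormal bases of the same space. \qed

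\subsection{Proof of Theorem \ref{concentration}}

\subsubsection{One tail bound}

\begin{lemma}\label{tail}
Let $b,v,\ell>0$ satisfy $4b^2\ell\le3v$. Let $W$ be a symmetric $n\times n$ random matrix with mean zero, of one of the following types:
\begin{itemize}
\item[(a)] its entries on and above the diagonal are independent, $|W_{ij}|\le b$, and $\sum_jE(W_{ij}^2)\le v$ for each $i$;
\item[(b)] it is a finite sum of independent symmetric matrices $Y_k$ with mean zero, $\|Y_k\|_F\le b$, and $\sum_kE\|Y_k\|_F^2\le v$.
\end{itemize}
Then $\pr\{\|W\|>(3v\ell)^{1/2}\}\le2ne^{-\ell}$.
\end{lemma}

\begin{proof}
For $p\ge2$, expand $\tr W^p$. In case (a) the terms are products $W_{i_0i_1}\cdots W_{i_{p-1}i_p}$ along closed walks, and we label each factor by its unordered pair of indices. In case (b) the terms are $\tr(Y_{k_1}\cdots Y_{k_p})$, and we label each factor by its index. Equality of labels partitions the positions $1,\dots,p$ into classes. Different classes involve independent variables, so a term with a singleton class has mean zero.

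Fix a partition into $r$ classes, none a singleton. We claim that the absolute values of the means of its terms sum to at most $nv^rb^{p-2r}$. In both cases we keep two factors from each class and bound the other $p-2r$ by $b$.

In case (a), this bounds the absolute mean by $b^{p-2r}$ times a product of weights, one for each step of the walk. A step from $i$ to $j$ has weight $E(W_{ij}^2)$ if it is the first in its class, and weight one otherwise. Given the walk so far, the choices for a step that opens a class have total weight at most $v$. Any other step must use a pair that is already determined, so there is at most one choice for it. Summing over the steps from last to first, and then over the $n$ starting points, gives at most $nv^r$.

In case (b), use $|\tr(Y_{k_1}\cdots Y_{k_p})|\le\|Y_{k_1}\|_F\cdots\|Y_{k_p}\|_F$. The absolute mean is then at most $b^{p-2r}$ times the product of $E\|Y_k\|_F^2$ over the $r$ labels. Summing these products over the labels gives at most $v^r$. This proves the claim.

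Let $s(p,r)$ count the partitions of $p$ positions into $r$ classes without singletons, with $s(0,0)=1$. The multinomial expansion gives $\sum_ps(p,r)x^p/p!=(e^x-1-x)^r/r!$. Take $\theta=\{4\ell/(3v)\}^{1/2}$, so that $\theta b\le1$. Since $E\tr W=0$, and $e^x-1-x\le3x^2/4$ on $[0,1]$,
\[
E\tr e^{\pm\theta W}\le n\sum_{p,r}s(p,r)\frac{(\theta b)^p}{p!}\Big(\frac{v}{b^2}\Big)^r
=n\exp\Big\{\frac{v}{b^2}(e^{\theta b}-1-\theta b)\Big\}\le ne^{\ell}.
\]
Hence $Ee^{\theta\|W\|}\le E\tr(e^{\theta W}+e^{-\theta W})\le2ne^\ell$. As $\theta(3v\ell)^{1/2}=2\ell$, Markov's inequality completes the proof.
\end{proof}

\subsubsection{Bound for the graph}

Put $m=d+\tau$ and $a=(3\ell/m)^{1/2}$. By (ii), $a<1$ and the values $b=v=1/m$ are admissible in Lemma \ref{tail}. Let
\[
W=\mathcal D_\tau^{-1/2}(A-\mathcal A)\mathcal D_\tau^{-1/2},\qquad T=\mathcal D_\tau^{-1/2}D_\tau^{1/2}.
\]
Because $\sum_j\var(A_{ij})\le\mathcal D_{ii}$, the matrix $W$ is of type (a) with these values. For the same reason, each
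\[
T_{ii}^2-1=\sum_j(A_{ij}-\mathcal A_{ij})/(\mathcal D_{ii}+\tau)
\]
is of type (b) with $n=1$. Outside an event of probability $4Ne^{-\ell}$, we therefore have $\|W\|\le a$ and $\|T^2-I\|\le a$. Then $D_\tau$ is invertible, $\|T-I\|\le a$ and $\|T\|\le2^{1/2}$.

The symmetric matrix $L_\tau$ is similar to $D_\tau^{-1}A$, which is nonnegative with row sums at most one. Thus $\|L_\tau\|\le1$, and likewise $\|\mathcal L_\tau\|\le1$. From $TL_\tau T=\mathcal L_\tau+W$ we obtain
\[
L_\tau-\mathcal L_\tau=(I-T)L_\tau+TL_\tau(I-T)+W,
\]
and so
\begin{equation}\label{graphBound}
\|L_\tau^2-\mathcal L_\tau^2\|\le2\|L_\tau-\mathcal L_\tau\|\le2(2+2^{1/2})a\le12(\ell/m)^{1/2}.
\end{equation}

\subsubsection{Bound for the covariates}

Let $x_k$ be the $k$th column of $X$, and put $Y_k=\alpha\{x_kx_k^T-E(x_kx_k^T)\}$. Then $\|Y_k\|_F\le2\alpha NJ^2=2S/3$. For $i\ne j$, independence gives
\[
\var(X_{ik}X_{jk})\le E(X_{ik}^2)\var(X_{jk})+E(X_{jk}^2)\var(X_{ik}),
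\]
while $\var(X_{ik}^2)\le E(X_{ik}^4)$. Summing over $i$, $j$ and $k$ gives $\sum_kE\|Y_k\|_F^2\le\varpi/4$. By (iii), the values $b=2S/3$ and $v=\varpi/4$ are admissible in Lemma \ref{tail}(b). Outside an event of probability $2Ne^{-\ell}$,
\begin{equation}\label{covBound}
\alpha\|XX^T-E(XX^T)\|\le(3\varpi\ell/4)^{1/2}\le(\varpi\ell)^{1/2}.
\end{equation}
Adding \eqref{graphBound} and \eqref{covBound} proves the theorem, since $6Ne^{-\ell}<\epsilon$. \qed

\subsection{Proof of Theorem \ref{mcRate}}

The matrix $(I-Q)U$ has at most $K$ distinct rows, so the definition of $C$ gives $\|U-C\|_F\le\|QU\|_F$.

By Lemma \ref{blockLemma}, $Q=I-\mathcal U\mathcal U^T$. Take a singular value decomposition $\mathcal U^TU=V_1\diag(\sigma_1,\dots,\sigma_K)V_2^T$, in which $0\le\sigma_j\le1$. Comparing $\mathcal O$ with $V_1V_2^T$ gives
\[
\|U-\mathcal U\mathcal O\|_F^2\le2\sum_j(1-\sigma_j)\le2\sum_j(1-\sigma_j^2)=2\|QU\|_F^2 .
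\]

Again by Lemma \ref{blockLemma}, rows of $\mathcal U$ from different blocks are orthogonal and have squared length at least $1/P$. They are therefore at least $(2/P)^{1/2}$ apart. For $i\in\mathcal M$, the triangle inequality shows that $\|C_i\mathcal O^T-\mathcal C_i\|$ is at least half of this distance. Hence
\[
|\mathcal M|\le2P\|C-\mathcal U\mathcal O\|_F^2\le2(1+2^{1/2})^2P\|QU\|_F^2\le12P\|QU\|_F^2 .
\]
On the event of Theorem \ref{concentration}, apply \eqref{key} with $G=\tilde L$ to each column of $U$. When $\lambda_K>\alpha c$, this gives $\|QU\|_F^2\le4K\delta^2\ell/(\lambda_K-\alpha c)^2$, and \eqref{mainBound} follows. \qed

\subsection{Proof of Corollary \ref{original}}

If $\alpha c\le\lambda_K/2$, then \eqref{mainBound} implies \eqref{oldBound}. By (iv), it is enough to show that \eqref{range} implies $\alpha c\le(3\varpi\ell)^{1/2}$. If $R\le9N\ell$, then (iii) gives $\alpha c\le\alpha RJ^2\le3S\ell\le(3\varpi\ell)^{1/2}$. If $R\le24n_0^2\ell$, then the Cauchy--Schwarz inequality gives
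\[
\varpi\ge8\alpha^2\sum_k\Big\{\sum_i\var(X_{ik})\Big\}^2\ge\frac{8\alpha^2(\tr\Sigma)^2}{R}\ge\frac{8\alpha^2n_0^2c^2}{R}\ge\frac{\alpha^2c^2}{3\ell},
\]
as required. \qed

\subsection{Proof of Proposition \ref{counter}}

Take blocks of sizes $N/16$ and $15N/16$, with $B_{11}=B_{22}=1$ and $B_{12}=1-N^{-3}$. Let the entries of $X$ be independent uniform signs, independent of $A$, and take $\alpha=J=1$ and any $\tau\ge0$. Then $\varkappa=0$, the matrix $H=\mathcal L_\tau^2$ has rank two, $d\ge N-1>3\ell$, $S=3N$ and $\varpi=8RN(N+1)$. Thus (i)--(iii) hold, and
\[
\delta\ell^{1/2}\le3N(R\ell)^{1/2}\le0.003R .
\]
Since $\tilde{\mathcal L}=H+RI$, Theorem \ref{concentration} and Weyl's inequality give $\lambda_K\ge0.997R$ with probability at least $9/10$. On this event (iv) holds, and the right side of \eqref{oldBound} is at most $384(3/997)^2<1/64$.

The larger estimated cluster $F$ has at least $N/2$ nodes. Writing $1_F$ for its indicator vector, its centroid $U^T1_F/|F|$ has length at most $(2/N)^{1/2}$. The population centroids of the small and large blocks have lengths $4N^{-1/2}$ and $(16/15)^{1/2}N^{-1/2}$. Because $4-2^{1/2}>(16/15)^{1/2}+2^{1/2}$, every node of the small block that lies in $F$ is mis-clustered, whatever $\mathcal O$ may be.

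With probability at least $1-1/N$, every entry of $A$ equals one. Conditional on this event, the distribution of $F$ does not depend on $Z$. Averaging over all placements of the small block, we find one for which the fraction of that block lying in $F$ has conditional mean at least $1/2$. Fix this placement. The fraction then exceeds $1/4$ with conditional probability at least $1/3$, and in that case $|\mathcal M|/N>1/64$. Hence (iv) holds and \eqref{oldBound} fails with probability at least $(1-1/N)/3-1/10>1/5$. \qed

\end{document}
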